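\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{Lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Beating $1+\sqrt2$ for Online Freeze-tag\\ on Finite Graphs and in Doubling Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{online freeze-tag}, frozen robots appear over time in a geodesic metric space, and the active robots must wake them all as early as possible. Brunner and Wellman showed that $1+\sqrt2$ is the best deterministic competitive ratio that holds in all spaces at once, and asked whether $1+\sqrt2-\Omega(1/\log n)$ is possible on weighted graphs with $n$ vertices. We show that it is not, and that the best deterministic ratio for such graphs is $1+\sqrt2-n^{-\Theta(1)}$. The same holds for instances with $n$ robots in arbitrary geodesic spaces. The exponents in our upper and lower bounds differ. Our algorithm, which solves offline instances exactly, also beats $1+\sqrt2$ for any number of robots in every geodesic space of finite doubling dimension, including the Euclidean plane. In the hyperbolic plane, we show that the best deterministic ratio is exactly $1+\sqrt2$.
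\end{abstract}

\section{Introduction}

The freeze-tag problem starts with one active robot and a swarm of frozen ones. Active robots travel at unit speed, and a frozen robot becomes active when it is visited. The task is to wake the whole swarm as early as possible. Arkin, Bender, Fekete, Mitchell, and Skutella~\cite{arkin} introduced the problem and proved it NP-hard. It has since been studied in general metrics~\cite{konemann} and, more extensively, in the plane; see~\cite{l1,return} and their references.

We study the online version of Hammar, Nilsson, and Persson~\cite{hammar}, in which nothing is known about a frozen robot until its release time. They proved a lower bound of $7/3$ on the competitive ratio. Brunner and Wellman~\cite{bw} gave a $(1+\sqrt2)$-competitive algorithm, which waits until $\sqrt2$ times the current optimum and then copies an optimal schedule. The same ratio was known for the open online traveling salesman problem~\cite{bonifaci}. They also built a sequence of graphs on which the best ratio tends to $1+\sqrt2$.

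This determines the supremum over all spaces, but it leaves open what can be done in any given one. Their $n$-vertex graph rules out ratios below $1+\sqrt2-O(1/\log n)$, and they asked whether an algorithm can match this. To our knowledge, no ratio below $1+\sqrt2$ was known for all finite graphs, or even for the Euclidean plane.

We show that $1+\sqrt2$ can be beaten on every finite graph and in every geodesic doubling space, and that on $n$-vertex graphs the possible saving is an inverse polynomial in $n$. The algorithm is the main part of the work. It keeps the waiting strategy of~\cite{bw}, but sends the robots on the last part of their journeys in waves, so that those who are far from the origin always have substitutes. The waves come from a pairing procedure similar to the one Ravi~\cite{ravi} used for broadcasting. Our lower bound uses the adversary of~\cite{hammar,bw} on a simpler graph, with a new counting argument.

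\section{Setup and Results}

Throughout, $(M,d)$ is a \emph{geodesic} metric space: any two points $p,q$ are joined by a path of length $d(p,q)$. A connected weighted graph is regarded as such a space by including the points of its edges. An instance consists of robots $0,\dots,n-1$, where robot $i$ has a \emph{home} $p_i$ and a release time $t_i$. Robot $0$ is active at time $t_0=0$. We call $p_0$ the \emph{origin} and write $|p|=d(p_0,p)$.

Let $OPT$ be the earliest time by which an offline schedule can wake every robot, with no robot woken before its release. An online algorithm is $R$-competitive if it always finishes by time $R\cdot OPT$. All algorithms in this paper are deterministic, and as in~\cite{bw} we do not limit their computation time. Logarithms have base 2, and we write
\[
\rho=1+\sqrt2,\qquad c=\sqrt2-1,\qquad\text{so that}\qquad c\rho=1,\quad (1-c)\rho=\sqrt2 .
\]

\begin{definition}
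The \emph{gap} of $M$ is $\rho$ minus the infimum of the competitive ratios of algorithms on $M$. The space has \emph{doubling dimension} at most $k$ if every ball can be covered by $2^k$ balls of half the radius.
\end{definition}

\begin{theorem}\label{main}
The following hold, with absolute implied constants.
\begin{enumerate}
\item[(a)] In every geodesic space, there is an algorithm that finishes each instance with $n$ robots by time $(\rho-\Omega(n^{-62}))\,OPT$. For each large $n$, there is a tree on which no ratio below $\rho-O(n^{-0.45})$ is possible for instances with at most $n$ robots.
\item[(b)] Every connected weighted graph with $n\ge2$ vertices has gap $\Omega(n^{-124})$. For each large $n$, some tree with at most $n$ vertices has gap $O(n^{-0.225})$.
\item[(c)] Every geodesic space of doubling dimension at most $k$, where $k\ge2$, has gap at least $2^{-O(k\log k)}$. For large $k$, the space $\ell_\infty^k$ has gap at most $2^{-\Omega(k)}$.
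\item[(d)] The hyperbolic plane has gap $0$.
\end{enumerate}
\end{theorem}

In (b) and (c) the number of robots is unrestricted. Part (c) applies to every $k$-dimensional normed space, since these have doubling dimension $O(k)$. We have not optimized any constants, and the gap we obtain for the Euclidean plane is numerically very small.

Sections~\ref{alg} and~\ref{tight} give the algorithm for part (a). Section~\ref{sweep} removes the dependence on the number of robots in graphs and doubling spaces. Section~\ref{lower} proves the lower bounds and completes the proof of Theorem~\ref{main}.

\section{$(1+\sqrt2-n^{-O(1)})$-Competitive Algorithm}\label{alg}

The idea is to copy an optimal schedule of length $T$ slightly earlier than in~\cite{bw}. The danger is that a robot may then be farther than $ct$ from the origin at a time $t$, which is too far to answer a new request. This can only happen near time $\rho T$, so we stagger the last $1\%$ of the schedule.

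We say that a robot at the point $q$ at time $t$ has \emph{margin} $ct-|q|$. If it walks straight to the origin, it arrives at time $\sqrt2\,t$ minus its margin. Fix $\eta=10^{-4}$. If the algorithm passes over a frozen robot by accident, that robot stays where it is and is still treated as frozen.

\paragraph{Roles and jobs.}
Take an optimal schedule, of length $T$, for the robots released so far. It wakes robot $i$ at a time $w_i\ge t_i$ and moves it along a path $S_i:[w_i,T]\to M$, which we call \emph{role} $i$. Note that $|S_i(\sigma)|\le\sigma$. In the scheduling tree, the ancestors of $j$ are the robot $i$ that wakes it, the robots that $i$ woke before $j$, and the ancestors of $i$. Every ancestor $a$ of $j$ satisfies $d(p_a,p_j)\le w_j-w_a$.

Any active robot can take on any role. It \emph{plays role $i$ with lead $\lambda$} by being at $S_i(\sigma)$ at time $(\sqrt2-\lambda)T+\sigma$, and waking the robots that the role calls for.

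We call the schedule time $0.99T$ the \emph{cut}. A role that starts no later than the cut, and wakes someone after it, is the \emph{leader} of a \emph{job}. The \emph{members} of the job are the robots that the leader wakes after the cut, the robots that these wake, and so on. The \emph{site} of the job is the leader's position at the cut. From the cut on, the roles of a job stay within $0.01T$ of its site.

A job is \emph{far} if its site is more than $0.9T$ from the origin, and \emph{near} otherwise. Members of far jobs thus have $|p_i|>0.89T$, and near jobs stay within $0.91T$ of the origin. Two far jobs are \emph{adjacent} if their sites are within $1.55T$ of each other. We order the far jobs by applying the following lemma to this graph.

\begin{Lemma}\label{waves}
The vertices of any finite graph can be numbered $1,2,\dots$ and divided into intervals, called \emph{waves}, so that the vertices with numbers in $[2^b,2^{b+1})$ form a union of at most nine waves for each $b\ge0$, and each wave $Y$ is of one of two kinds.
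\begin{itemize}
\item \emph{Relay:} some matching joins every vertex of $Y$ to a vertex of an earlier wave.
\item \emph{Scattered:} no vertex of $Y$ or of a later wave is equal or adjacent to two different vertices of $Y$.
\end{itemize}
\end{Lemma}
\begin{proof}
Let $R_0$ be the set of all vertices. Given $R_i$, choose a maximal family $\mathcal P_i$ of vertex-disjoint paths that have one or two edges and both ends in $R_i$. Orient these paths, and let $R_{i+1}$ be the set of their first vertices. Then $|R_{i+1}|\le|R_i|/2$, so the sets are eventually empty.

We number the vertices in rounds, with $i$ decreasing to $0$. When round $i$ starts, all of $R_{i+1}$ is numbered. The round creates three waves from the vertices not yet numbered: the second vertices of the paths in $\mathcal P_i$, then their third vertices, and then the rest of $R_i$. Empty waves are dropped. The first two are relay waves. The third is scattered, since a violation would give a path among the unnumbered vertices that could be added to $\mathcal P_i$.

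After round $i$, every numbered vertex is in $R_i$ or is the middle of a path in some $\mathcal P_j$ with $j\ge i$. There are fewer than $2|R_i|$ such vertices, so the numbers used in round $i$ lie strictly between $|R_{i+1}|$ and $2|R_i|$. If rounds $i<j$ both use numbers in $[2^b,2^{b+1})$, then
\[
2^{b+1}>|R_{i+1}|\ge 2^{j-i-1}|R_j|>2^{j-i-2+b},
\]
and so $j-i\le2$. Hence this range meets at most nine waves. Finally, split the waves at the powers of two, which preserves their kinds.
\end{proof}

Given a parameter $\beta\le\eta$, we give the successive waves in $[2^b,2^{b+1})$ the leads $\beta4^{-9b},\beta4^{-9b-1},\dots$. Each wave then has at most a quarter of the lead of the one before, and the lead $\lambda(r)$ of job number $r$ satisfies
\begin{equation}\label{leads}
\beta\,4^{-9\lfloor\log r\rfloor-8}\le\lambda(r)\le\beta\,4^{-9\lfloor\log r\rfloor}.
\end{equation}

\paragraph{Plans.}
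A \emph{plan} carries out the schedule in four steps, which overlap in time.
\begin{enumerate}
\item \emph{Setup.} Wake every robot with $w_i\le0.99T$. Bring one robot to each site, and one to the home of each member that is already awake, in time for steps 2 and 3. This must be complete by time $(\rho-0.01)T$, with all other awake robots then within $0.99T$ of the origin.
\item Play the roles of each near job, from the cut to the end, with lead $\eta$.
\item Play the roles of each far job, from the cut to the end, with the lead of its wave. The robot that plays the leader is the \emph{runner} of the job.
\item A robot with nothing left to do walks to the origin and waits there.
\end{enumerate}
Members woken in steps 2 and 3 play their own roles. A robot known to the plan is \emph{spare} if it is neither a runner nor a member of a far job. The \emph{window} of the plan is the time interval $[(\rho-10\eta)T,(\rho+10\eta)T]$.

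\paragraph{The algorithm.}
When robots are released outside the window of the current plan, we immediately replace it by an \emph{ordinary} plan, described below. When robots are first released inside the window, we \emph{retreat}: the runners and the awake members of far jobs head for the origin, while the spare robots carry on. We only record further releases until the window closes, at a time $t_e$, and then compute the new optimum $T$. If $T\ge t_e$ we make an ordinary plan, and otherwise we make a \emph{tight} plan, described in Section~\ref{tight}. (While the optimum is $0$, all robots are at the origin, where we wake them and wait.)

Every plan is made at a time no later than $1.01T$, so it never visits a robot before its release. We will show by induction that each setup succeeds, and that outside the windows the swarm has the following property.

\begin{definition}
A robot at $q$ at time $t$ is \emph{anchored} to robot $i$ if $d(q,p_i)\le(c-\eta)t+|p_i|$. The swarm is \emph{calm} if the awake robots can be anchored to distinct awake robots.
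\end{definition}

A robot within $(c-\eta)t$ of the origin is anchored to everyone, so only the other robots need to be checked. A robot that plays a role with lead at most $\eta$ satisfies
\begin{equation}\label{cone}
|q|\le t-(\sqrt2-\eta)T,
\end{equation}
and it still does if it then waits or walks to the origin. For $t\le(\rho-10\eta)T$ the right side is at most $(c-\eta)t$, because $10(1-c)\ge\rho+1$. Such a robot is therefore anchored to everyone until the window opens.

\begin{Lemma}\label{window}
Suppose that the setup of a plan succeeds.
\begin{enumerate}
\item[(i)] Every spare robot is awake by time $(\rho-\eta)T$, stays within $0.99T$ of the origin during the window, and is on course to reach the origin by time $(2+\sqrt2-0.02)T$.
\item[(ii)] Let $(\rho-x)T$ be a time in the window, no later than the start of a retreat. The runner and awake members of a far job with lead $\lambda$ have margin at least $xT/12$ if $x\ge2\lambda$, and at least $\lambda T/4$ if $x\le\lambda/2$.
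\item[(iii)] From the end of the window until the next plan is made, all robots known to the plan are within $T$ of the origin, and the swarm is calm.
\end{enumerate}
\end{Lemma}
\begin{proof}
A spare robot either works on a near job, which ends at time $(\rho-\eta)T$ within $0.91T$ of the origin, or is already on its way to the origin when the setup ends. This gives (i).

A far job ends when $x=\lambda$, and its robots then walk to the origin. So they are within $(1-|x-\lambda|)T$ of the origin, and their margin is at least $(|x-\lambda|-cx)T$. This is at least $(\frac12-c)xT$ in the first case of (ii), and at least $(1-1/\sqrt2)\lambda T$ in the second.

For (iii), all roles stay within $T$ of the origin, and $(c-\eta)(\rho+10\eta)\ge1$.
\end{proof}

\paragraph{Ordinary plans.}
An ordinary plan is made at a time $t\le T$ at which the swarm is calm, and it uses $\beta=\eta$. The robot anchored to $i$ walks to $p_i$ and takes role $i$. It arrives by time
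\[
t+(c-\eta)t+|p_i|\le(\sqrt2-\eta)T+w_i.
\]
Frozen robots take their own roles, and all roles are played up to the cut with lead $\eta$.

No plan of either kind wakes robot $i$ before time $2|p_i|$. Hence the robots awake at time $t$ have $|p_i|\le T/2$, and none of them is a member of a far job. The setup therefore succeeds. Each robot stays anchored until it starts its role, and satisfies~\eqref{cone} afterwards, so the swarm is calm until the window opens.

\section{Interruptions Inside the Window}\label{tight}

We now describe tight plans. Let $L$ be the length of the previous schedule, and let the retreat begin at time $t^*=(\rho-x)L$. The new optimum satisfies $t^*\le T<t_e=(\rho+10\eta)L$, and so
\[
2.41L<T<2.42L.
\]
Roles, the cut, and the times $w_i$ refer to the new schedule. A robot is \emph{old} if the previous plan knew it, and \emph{new} otherwise. New robots have $w_i\ge t^*>0.99T$, so they are woken after the cut. Old robots have $|p_i|\le L$, so the members of the new far jobs are all new.

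We call the far jobs of the previous plan \emph{old jobs}, and their members \emph{outliers}. An outlier has $w_i\ge|p_i|>0.89L$. For an old job $J$, let $y_J$ be the first member that its runner wakes.

If there are old jobs, the \emph{current wave} is the first wave whose lead is less than $2x$, or the last wave if there is none. The earlier waves were finished by time $t^*$. We call the jobs of the current and later waves \emph{pending}, and likewise their members, whether or not they are awake. Every other old robot is \emph{settled}, and is awake at time $t_e$.

The runners of the current wave may be unable to reach the origin in time. We will give them roles that they can join near their present positions. For a scattered wave, the next lemma finds these roles.

\begin{Lemma}\label{scattered}
Suppose that the current wave is scattered. For each of its jobs $J$, let $z_J$ be the first robot on the path from the root to $y_J$ in the new scheduling tree that is pending or is woken after the cut. Let $u_J$ be the robot that wakes $z_J$, and let $e_J=\min(w_{z_J},0.99T)$. Then the robots $u_J$ are distinct and settled, role $u_J$ starts by time $e_J$ and wakes no pending robot before $e_J$, and
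\[
e_J>0.89L,\qquad d\big(S_{u_J}(e_J),p_{y_J}\big)\le1.53L.
\]
\end{Lemma}
\begin{proof}
The robot $z_J$ exists because $y_J$ is pending. Both $u_J$ and the robots it wakes before $z_J$ are ancestors of $z_J$. They are thus woken no later than the cut, which makes them old, and they are not pending. We have $e_J>0.89L$ because pending robots are outliers, and the stated distance is at most $w_{y_J}-e_J\le T-0.89L$.

Suppose that $u_J=u_{J'}$ with $J\ne J'$. The first robot woken by this role that is pending or comes after the cut is then both $z_J$ and $z_{J'}$; call it $z$. If $z$ is pending, its home is within $1.53L$ of both $p_{y_J}$ and $p_{y_{J'}}$. Its old job is then equal or adjacent to both $J$ and $J'$. If $z$ is woken after the cut, then $d(p_{y_J},p_{y_{J'}})\le0.02T$, so $J$ is adjacent to $J'$. Both cases are impossible in a scattered wave.
\end{proof}

\paragraph{Assigning the roles.}
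We \emph{claim} some pending jobs, and \emph{give} one role to the runner of each, as follows.
\begin{enumerate}
\item[A.] Claim every job $J$ of the current wave. In a relay wave, give its runner all of role $y_{J'}$, where $J'$ is the earlier job matched to $J$. In a scattered wave, give its runner role $u_J$ from time $e_J$ on.
\item[B.] Go through the roles of the old non-outliers that were not given away in A. If such a role wakes a member of an unclaimed pending job no later than the cut, let $z$ be the first such member. Claim the job of $z$, and give its runner this role from time $w_z$ on.
\item[C.] Every outlier whose role was not given away keeps its own role. The roles of old non-outliers that were not given away are \emph{open}. The old robots that still have no role form the \emph{pool}.
\end{enumerate}
Distinct old robots have received distinct old roles, so there are exactly as many pool robots as open roles. The pool consists of the spare robots of the previous plan, the runners of unclaimed old jobs, and the settled outliers whose roles were given away.

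Pool robots continue to the origin. At time $t_e$, the robots of each claimed job undo their retreat and finish that job. Each awake outlier that keeps its role then retraces its steps to its home. The runner of a claimed job $J$ retraces its steps to $p_{y_J}$, and from there walks straight to the point where it joins its new role. All roles that are not open are played up to the cut with lead $\eta$.

\begin{Lemma}\label{dispatch}
These movements can be carried out on time, and they wake every robot with $w_i\le0.99T$. The robots making them can be anchored to distinct awake robots until the new window opens.
\end{Lemma}
\begin{proof}
Undoing the retreat takes time at most $0.002L$, finishing an old job at most $0.001L$, and retracing it at most $0.01L$. So by time $2.44L$ all claimed jobs are finished, the outliers in question are at home, and each runner is at its point $p_{y_J}$. Up to then, all of these robots are within $L\le(c-\eta)t_e$ of the origin.

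The remaining walk of a runner has length at most $1.57L$ in a relay wave, at most $1.53L$ in a scattered wave, and at most $0.02L$ in B. It ends by time $4.01L$. The runners and outliers all join their roles at schedule times greater than $0.89L$, that is, at real times greater than $(\sqrt2-\eta)T+0.89L>4.29L$. Hence they are on time.

While it walks and waits, the runner of $J$ is anchored to the awake robot $y_J$, since $1.57L\le L+|p_{y_J}|$. These anchors are distinct. Waiting outliers are within $L$ of the origin, and robots that have joined their roles satisfy~\eqref{cone}.

Finally, let $z$ have $w_z\le0.99T$. If $z$ is settled or belongs to a claimed job, it is awake by time $2.44L$. Otherwise $z$ is in an unclaimed pending job, and we consider the old role that wakes it. That role is played from its beginning, or was given away by Lemma~\ref{scattered}, or was examined in B. In each case it is played from time $w_z$ or earlier. By induction along the scheduling tree, $z$ is woken on time.
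\end{proof}

An open role now matters only if it is the leader or a member of a job. We say that a pool robot \emph{has lead} $\mu$ if it reaches the origin by time $(\sqrt2-\mu)T$. Write $\beta_{\rm old}$ and $\lambda_{\rm old}$ for the parameter and leads of the previous plan.

\begin{Lemma}\label{pool}
The spare robots of the previous plan have lead $\eta$. If there are old jobs, let $r_0$ be the smallest job number in the current wave. Then the $r$th pool robot to reach the origin has lead $\lambda_{\rm old}(\min(r,r_0))/64$.
\end{Lemma}
\begin{proof}
The first claim follows from Lemma~\ref{window}(i), since
\[
(2+\sqrt2-0.02)L\le(\sqrt2-\eta)(\rho-10\eta)L\le(\sqrt2-\eta)T.
\]
Every other pool robot comes from an old job, numbered $j$ say, outside the current wave. If its wave is earlier, then $x\le\lambda_{\rm old}(j)/2$. If its wave is later, then $x>\lambda_{\rm old}(r_0)/2\ge2\lambda_{\rm old}(j)$. In both cases Lemma~\ref{window}(ii) gives it margin at least $\lambda_{\rm old}(\min(j,r_0))L/24$ at time $t^*$. Since $t^*\le T<2.42L$, it has lead $\lambda_{\rm old}(\min(j,r_0))/64$. The runners of jobs $1,\dots,r_0-1$ are all in the pool, and the second claim follows.
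\end{proof}

Let the new schedule have $m$ far jobs. If the previous plan had at least $m$ spare robots, we \emph{reset} $\beta$ to $\eta$. This is always the case when there are no old jobs. Otherwise we set $\beta=4^{-11}\beta_{\rm old}$.

We go through the new far jobs in order. Each one with an open leader receives the earliest unused pool robot, so job $r$ receives one of the first $r$. By Lemma~\ref{pool} and~\eqref{leads}, this robot has lead $\lambda(r)$. It leaves the origin at time $(\sqrt2-\lambda(r))T$ and reaches the site in time.

The other open roles receive the other pool robots. Those needed for a near job leave the origin at time $\sqrt2T$. They have at most $0.91T$ to walk, so they are also in time. Pool robots stay within $L$ of the origin until they leave it, and satisfy~\eqref{cone} afterwards.

Together with Lemma~\ref{dispatch}, this shows that the setup succeeds and that the swarm is calm until the window opens, which completes the induction. It remains to check that a long run of tight plans cannot make the leads too small.

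\begin{Lemma}\label{chain}
If every plan so far has had at most $m^*\ge1$ far jobs, then all leads are $\Omega((m^*)^{-62})$.
\end{Lemma}
\begin{proof}
Consider consecutive plans $P_0,\dots,P_a$, where $P_0$ has $\beta=\eta$ and the others are tight plans with no reset. Let $P_j$ know $n_j$ robots and have $m_j$ far jobs. For $j\ge1$ the members of these jobs are new. Hence $n_j\ge n_{j-1}+m_j$, and $P_j$ has at least $n_{j-1}-m_j$ spare robots. Since there is no reset at $P_j$, we get for $2\le j\le a$ that
\[
n_{j-2}<m_{j-1}+m_j\le n_j-n_{j-2}.
\]
So the number of robots more than doubles every two plans, while $n_{a-2}<2m^*$. This gives $a\le2\log m^*+5$, and the parameter of $P_a$ is $\eta4^{-11a}=\Omega((m^*)^{-44})$. By~\eqref{leads}, its leads are smaller than this by a factor $O((m^*)^{18})$ at most.
\end{proof}

\begin{theorem}\label{robots}
In any geodesic space, the algorithm finishes every instance with $n$ robots by time $(\rho-\Omega(n^{-62}))\,OPT$.
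\end{theorem}
\begin{proof}
The last plan has $T=OPT$ and is not interrupted. It wakes every robot by time $(\rho-\lambda)T$, where $\lambda$ is its smallest lead. Apply Lemma~\ref{chain} with $m^*=n$.
\end{proof}

\begin{remark}
The algorithm does not need to know $n$. Like the algorithm of~\cite{bw}, it computes optimal offline schedules, so it does not run in polynomial time unless $P=NP$.
\end{remark}

\section{Graphs and Doubling Spaces}\label{sweep}

In many spaces, a bounded number of robots near the origin can answer any future request. We use this to bound the number of waves. Fix $\theta=10^{-6}$ and $\delta=10^{-7}$.

\begin{definition}
A space can be \emph{swept} by $\kappa$ robots if, for every origin and every $R$, a team of $\kappa$ robots starting at the origin can wake any finite set of released robots within distance $R$ in time $(1+\delta)R$. The robots they wake may help.
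\end{definition}

\begin{Lemma}\label{sweeping}
A connected weighted graph with $n\ge2$ vertices can be swept by $n^2$ robots. A geodesic space of doubling dimension at most $k$, where $k\ge2$, can be swept by $2^{O(k\log k)}$ robots.
\end{Lemma}
\begin{proof}
In a graph, make the origin a vertex, so that there are at most $\binom n2+1$ edges. For each end of each edge, send one robot along a shortest path to that end and then along the edge. Every point $q$ is visited at time $|q|$.

In a doubling space, one robot inside a ball of radius $r$ can wake all robots in that ball in time $4(k+2)r$. To see this, divide the frozen robots among $2^k$ balls of radius $r/2$, and choose a representative from each nonempty group. Wake the representatives by repeated doubling, as in~\cite{arkin}, in $k+1$ rounds of length $2r$. They return home in one more round and treat their own groups recursively.

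Now take the least $j$ with $4(k+2)2^{-j}\le\delta$. Cover the ball of radius $R$ by $2^{jk}=2^{O(k\log k)}$ balls of radius $2^{-j}R$. Send one robot to a frozen robot in each ball that has one, and apply the previous paragraph.
\end{proof}

Suppose that $M$ can be swept by $\kappa$ robots, and put $K=2\kappa/\delta$.

\begin{Lemma}\label{teams}
If $K$ awake robots have margin at least $\theta t$ at a release time $t>0$, then there is an online strategy from that time on which finishes by $(\rho-\theta/2)\,OPT$.
\end{Lemma}
\begin{proof}
These robots reach the origin by time $(\sqrt2-\theta)t$, and form $g=2/\delta$ teams of size $\kappa$. Let $\tau_j=(1+\delta)^jt$. Put each remaining frozen robot $i$, present or future, in class $j$ for the least $j\ge0$ with $\max(t_i,|p_i|)\le\tau_j$.

At time $(\sqrt2-\theta)\tau_j$ the whole class has been released, and team $j\bmod g$ sweeps it. The team finishes by time $(\rho-\theta+\delta)\tau_j$ and is back by $3.5\tau_j$. This is before its next departure, because $\tau_{j+g}\ge3\tau_j$. A nonempty class has $\tau_j\le(1+\delta)OPT$, and $(\rho-\theta+\delta)(1+\delta)\le\rho-\theta/2$.
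\end{proof}

\begin{theorem}\label{swept}
A geodesic space that can be swept by $\kappa$ robots has gap $\Omega(\kappa^{-62})$.
\end{theorem}
\begin{proof}
Call a plan \emph{crowded} if it has $m\ge2K$ far jobs. We run the algorithm as before, with two changes. A crowded plan uses the two leads described below in place of waves. If robots are released in the window of a crowded plan, we switch for good to the strategy of Lemma~\ref{teams}. In particular, a tight plan always follows an uncrowded one, so Lemma~\ref{chain} holds for uncrowded plans with $m^*=2K$.

Call a far job \emph{prompt} if its runner can start it with lead $\eta$. Let a crowded plan have $s$ spare robots and $f$ prompt jobs. We claim that $s+f\ge K$. In an ordinary plan all far jobs are prompt.

In a tight plan, let $m'$ be the number of old jobs. At most $m'$ pool robots were not spare in the previous plan, because each outlier in the pool replaces a runner. Only these robots can fail to have lead $\eta$, so $f\ge m-m'$. There are at least $2m'$ old robots, since each old job has a runner and a member, so $s\ge2m'-m$. Thus
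\[
s+f\ge\max(m-m',\,m')\ge m/2\ge K.
\]

We give lead $\eta$ to $\min(f,K)$ prompt jobs, and lead $\lambda^*$ to the other far jobs, of which there are at least $K$. In an ordinary plan $\lambda^*=\eta/64$. In a tight plan $\lambda^*$ is $1/64$ of the smallest lead in the previous plan, which every pool robot has by Lemma~\ref{pool}. The setup succeeds as before, and $\lambda^*=\Omega(K^{-62})$.

Consider a time $t=(\rho-x)T$ in the window, and apply Lemma~\ref{window}. If $x\ge\eta/2$, the runners with lead $\lambda^*$ have margin at least $\eta T/24$. If $x\le\eta/2$, the spare robots are awake, and they and the runners with lead $\eta$ have margin at least $\eta T/4$. In both cases $K$ robots have margin at least $\theta t$, so the switch is always possible.

The algorithm therefore either switches, or finishes with a plan whose leads are all $\Omega(K^{-62})$.
\end{proof}

\section{Polynomial Lower Bound}\label{lower}

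Let $h\ge1$ be an integer, $N=2^h$, and $\eps=N^{-0.45}$. We build a tree $G_h$ around the origin. Attach $N+1$ \emph{brooms}, each consisting of an edge of length $1-\frac1{2h}$ with $N$ edges of length $\frac1{2h}$ at its far end. The leaves of a broom are at distance $1$ from the origin and $1/h$ from each other. Also attach $3N$ \emph{rays}, each a path of $\lceil4/\eps\rceil$ edges of length $\eps$. The tree has $O(N^2)$ vertices.

Suppose that an algorithm $A$ on $G_h$ is $(\rho-\eps)$-competitive for instances with at most $3N$ robots, all at vertices. Start with $N$ robots at the origin at time $0$. At time $1$ some broom contains no robot, except possibly at the origin. Release one robot at each of its leaves.

This instance has $OPT=1$, so $A$ wakes all the leaves between times $2$ and $\rho-\eps$. A single offline robot could also wake the whole broom by time $2$, by reaching one leaf at time $1$ and then doubling in $h$ rounds of length $1/h$. This forces $A$ to hold robots back, as in~\cite[Lemma 4]{bw}.

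\begin{Lemma}\label{guards}
At every time $t\in[2,\rho)$, at least $N-1$ robots of $A$ are within $ct$ of the origin.
\end{Lemma}
\begin{proof}
There are $2N$ robots, so at least $N-1$ rays contain no robot away from the origin. At time $t$, release one robot on each of $N-1$ such rays, at the vertex whose distance $t'$ from the origin lies in $[t,t+\eps)$. The new instance has $OPT\le t'$, since one robot handles the broom and the other $N-1$ walk down the rays.

No robot can visit two of these vertices before time $3t'$. So $A$ must wake them with $N-1$ different robots from among the first $2N$. If one of these is at $q$ at time $t$, then $t+|q|+t'\le(\rho-\eps)t'$. Therefore $|q|\le(\sqrt2-\eps)(t+\eps)-t\le ct$, using $t\ge2$.
\end{proof}

\begin{theorem}\label{tree}
No algorithm on $G_h$ is $(\rho-N^{-0.45})$-competitive, even for instances with at most $3N$ robots, all at vertices.
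\end{theorem}
\begin{proof}
Let $W(t)$ be the number of leaves that $A$ wakes strictly before time $t$, so that $W(2)=0$. For $t\in[2,\rho)$ put $\Delta(t)=\min(c(\rho-t),1/h)$, and consider the interval $[t,t+\Delta(t))$.

The $N-1$ robots of Lemma~\ref{guards} are at distance at least $1-ct=c(\rho-t)$ from the leaves, so they wake none in this interval. There are $W(t)+1$ other robots that were awake before time $t$, and each wakes at most one leaf. A robot woken during the interval cannot reach another leaf before it ends. Hence
\[
W(t+\Delta(t))+1\le2\,(W(t)+1).
\]
Start at $t=2$ and take $h$ such steps, ending at a time $t_h$. Then $W(t_h)\le N-1$, so $t_h\le\rho-\eps$.

On the other hand, the steps have total length less than $\rho-2=c$, so at most $ch$ of them have length $1/h$. Each of the others multiplies $\rho-t$ by $1-c$. Since $(1-c)\log\frac1{1-c}>0.45$, we get
\[
\rho-t_h\le c\,(1-c)^{(1-c)h}<N^{-0.45}=\eps,
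\]
which is a contradiction.
\end{proof}

The bound carries over to any space that contains a good copy of the tree.

\begin{Lemma}\label{transfer}
Suppose that the vertices of $G_h$ embed in $M$ with distortion at most $D$, up to scaling. Then every algorithm on $M$ has competitive ratio at least $(\rho-N^{-0.45})/D$.
\end{Lemma}
\begin{proof}
Rescale $M$ so that the embedding multiplies each distance by a factor in $[1,D]$. Its inverse is then $1$-Lipschitz. A $1$-Lipschitz map from a subset of a metric space into a finite metric tree extends to a $1$-Lipschitz map on the whole space~\cite{ap,kirk}. Let $\pi:M\to G_h$ be such an extension.

Given an instance on the vertices of $G_h$, run an $R$-competitive algorithm on its image in $M$, and follow the images of the robots under $\pi$. This is an online algorithm on $G_h$ that finishes no later. The optimum in $M$ is at most $D$ times the optimum in $G_h$, so the algorithm is $DR$-competitive. Now apply Theorem~\ref{tree}.
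\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (a) follows from Theorems~\ref{robots} and~\ref{tree}, taking $h$ as large as possible with $3N\le n$. The lower bounds on the gap in (b) and (c) follow from Lemma~\ref{sweeping} and Theorem~\ref{swept}. The upper bound in (b) is Theorem~\ref{tree} with $N=\Theta(\sqrt n)$.

Every weighted tree with $n$ vertices embeds isometrically in $\ell_\infty^{O(\log n)}$~\cite{llr}. So $\ell_\infty^k$ contains the vertices of $G_h$ for some $h=\Omega(k)$, and Lemma~\ref{transfer} finishes (c).

For every $D>1$, the vertices of any finite weighted tree embed in the hyperbolic plane with distortion at most $D$, after scaling~\cite{sarkar}. Letting $D\to1$ and $h\to\infty$ in Lemma~\ref{transfer} shows that no ratio below $\rho$ is possible there. The ratio $\rho$ is achieved by Theorem~\ref{robots}, which proves (d).
\end{proof}

Our bounds leave the exponent in $n^{-\Theta(1)}$ undetermined, and the gap we prove for Euclidean space shrinks with the dimension. The lower bound relies on shortest paths that branch, which cannot happen in Euclidean space. Is there a single ratio below $1+\sqrt2$ that can be achieved in Euclidean space of every dimension?

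\begin{thebibliography}{99}
\bibitem{arkin} E.~M. Arkin, M.~A. Bender, S.~P. Fekete, J.~S.~B. Mitchell, and M.~Skutella. The freeze-tag problem: how to wake up a swarm of robots. \emph{Algorithmica}, 46(2):193--221, 2006.
\bibitem{ap} N.~Aronszajn and P.~Panitchpakdi. Extension of uniformly continuous transformations and hyperconvex metric spaces. \emph{Pacific Journal of Mathematics}, 6:405--439, 1956.
\bibitem{l1} N.~Bonichon, A.~Casteigts, C.~Gavoille, and N.~Hanusse. Freeze-tag in $L_1$ has wake-up time five. arXiv:2402.03258, 2024.
\bibitem{return} N.~Bonichon, C.~Gavoille, N.~Hanusse, G.~Le~Bouder, T.~Marc\'e, and N.~Morawietz. Freeze-tag with return. arXiv:2606.21985, 2026.
\bibitem{bonifaci} V.~Bonifaci and L.~Stougie. Online $k$-server routing problems. \emph{Theory of Computing Systems}, 45(3):470--485, 2009.
\bibitem{bw} J.~Brunner and J.~Wellman. An optimal algorithm for online freeze-tag. In \emph{Fun with Algorithms (FUN 2021)}, LIPIcs 157, 8:1--8:11, 2020. Numbering follows arXiv:1902.01609.
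\bibitem{hammar} M.~Hammar, B.~J. Nilsson, and M.~Persson. The online freeze-tag problem. In \emph{LATIN 2006}, pages 569--579, 2006.
\bibitem{kirk} W.~A. Kirk. Hyperconvexity of $\mathbb R$-trees. \emph{Fundamenta Mathematicae}, 156:67--72, 1998.
\bibitem{konemann} J.~K\"onemann, A.~Levin, and A.~Sinha. Approximating the degree-bounded minimum diameter spanning tree problem. \emph{Algorithmica}, 41(2):117--129, 2005.
\bibitem{llr} N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15(2):215--245, 1995.
\bibitem{ravi} R.~Ravi. Rapid rumor ramification: approximating the minimum broadcast time. In \emph{FOCS 1994}, pages 202--213, 1994.
\bibitem{sarkar} R.~Sarkar. Low distortion Delaunay embedding of trees in hyperbolic plane. In \emph{Graph Drawing 2011}, pages 355--366, 2012.
\end{thebibliography}

\end{document}
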